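\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Adn}{\mathbf{A}_{n,d}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Task Allocation in Distributed Computing\\ by Slicing a Single Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A master node must divide among $N$ workers a computation that has one subfunction for each $d$-subset of $n$ files. Some worker then needs at least $n/N^{1/d}$ files, and the Interweaved Clique design, which is built for a given $N$, comes within a factor $4e$ of this bound. We ask whether the subfunctions can instead be listed once, in such a way that cutting the list into $N$ equal pieces is nearly optimal whatever $N$ is. We prove that such lists exist, for all $N\le (n/(C\ln n))^d$ simultaneously, where $C$ does not depend on $n$. The computation is perfectly balanced. Apart from an additive $d$ files, the communication cost is within a factor $7$ of the bound for every $d\ge2$, and within a factor $1.021$ for all sufficiently large $d$. A second list achieves the factor $(18d\ln n)^{2/d}$, which tends to $1$ when $d\to\infty$ and $\ln\ln n=o(d)$. Conversely, for $n\gg d$, every list loses a factor of about $\max\{6/5,\sqrt d/11\}^{1/d}$ or more, somewhere between any $N$ and $2^{\lceil\sqrt d\rceil}N$ workers. When $d\to\infty$ and $\ln n\le d^{O(1)}$, the best possible factor is therefore $1+\Theta(\ln d/d)$.
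\end{abstract}

\begin{IEEEkeywords}
Distributed Computing, Task Allocation, Hypergraph Partitioning, Covering Designs, Space-Filling Curves, Random Cutouts.
\end{IEEEkeywords}

\section{Introduction}

Covariance estimation, kernel methods and interaction screening all evaluate one subfunction for every $d$-tuple of input files. When such a computation is distributed, each worker must be sent every file that occurs in its tuples, so the grouping of the tuples determines the communication cost. Maheri, Namboodiri and Elia~\cite{MNE,MNElong} showed that their Interweaved Clique (IC) design sends at most $4e\,n/N^{1/d}$ files to each of $N\le(0.9\sqrt{n/d})^d$ workers, with a bounded load imbalance, against a packing bound of $n/N^{1/d}$. For fixed $d$ and large $N$, coverings from finite geometries~\cite{GKP,GKPS} bring the constant close to $1$. In both cases the design depends on $N$.

One step of the IC design is much simpler than the others. To pass from a convenient number of groups to the actual number of workers, it lists the tuples of each group lexicographically and cuts the list into equal pieces~\cite[Sec.~IV-C]{MNE}. We ask whether this step can be the \emph{entire} scheme. Is there one order of all $d$-tuples whose equal pieces are nearly optimal for every $N$? With such an order, loads are exactly balanced and a worker's assignment is described by two positions in the list. Unequal speeds, or a change in $N$, only move the cuts. The lexicographic order itself fails, because its first $n-d+1$ tuples already involve every file.

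Orders with related properties have been studied mainly for graphs and grids. Cluttered orderings~\cite{CCF} list the edges of a complete graph so that windows of one prescribed length meet few vertices. Hanai et al.~\cite{Hanai} order the edges of a given graph so that it can be repartitioned by cutting. Space-filling curves keep bounding boxes small at all scales~\cite{HvW,BH}, and for a fixed small $d$ they are the natural route to a constant factor. However, boxes with disjoint sides lose a factor tending to $e$ as $d$ grows (Section~\ref{sec:compare}). We show that a single order can do much better than boxes, and that it can never do quite as well as designs tailored to $N$. We know of no earlier result of either kind.

\emph{Notations:} We write $[n]=\{1,\dots,n\}$ and $\Adn=\binom{[n]}{d}$, and we call the members of $\Adn$ tasks. Throughout, $n\ge d\ge2$. We put $(x)_b=x(x-1)\cdots(x-b+1)$. For a binomial variable $X$ with mean $m$ and for $0<\eta\le1$, we use the Chernoff bounds which say that $X\ge(1+\eta)m$ and $X\le(1-\eta)m$ each have probability at most $e^{-\eta^2m/3}$, and that $\Pr(X\ge y)\le2^{-y}$ for $y\ge6m$.

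\section{System Model and Problem Statement}

We use the model of~\cite{MNE}. An allocation is a partition of $\Adn$ into sets $\mathbf\Phi_1,\dots,\mathbf\Phi_N$, one for each worker. A set $\mathbf\Phi$ of tasks uses the files $\alpha(\mathbf\Phi)=\bigcup_{\cT\in\mathbf\Phi}\cT$. The communication and computation costs are
\[
\pi=\max_{b}|\alpha(\mathbf\Phi_b)|,\qquad
\delta=\frac{\max_b|\mathbf\Phi_b|}{\lceil\binom nd/N\rceil}.
\]
The least possible $\pi$ is denoted by $\pi^\star$, and $\pi^\star\ge n/N^{1/d}$~\cite{MNE}.

\emph{Slicing:} Fix a linear order of $\Adn$. Slicing it for $N$ workers gives worker $b$ the tasks in positions
\[
\Big\lfloor \tfrac{b-1}{N}\tbinom nd\Big\rfloor+1,\ \dots,\ \Big\lfloor \tfrac{b}{N}\tbinom nd\Big\rfloor .
\]
This allocation has $\delta=1$, and we denote its communication cost by $\pi_N$. The order may depend on $n$ and $d$, but not on $N$.

\subsection{The Combinatorial Perspective: Stretch}

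Since $k$ files support at most $k^d/d!$ tasks, any $m$ tasks use at least
\[
\beta(m)\triangleq(d!\,m)^{1/d}
\]
files. We want every interval, meaning every set of consecutive tasks, to come close to this bound.

\begin{definition}[Stretch]
An order of $\Adn$ has \emph{stretch $\rho$ above $h$} if every interval $\bI$ satisfies
$|\alpha(\bI)|\le\max\{\rho\,\beta(|\bI|),\,h\}$.
\end{definition}

\begin{lemma}\label{lem:stretch}
In an order with stretch $\rho\ge1$ above $h$, an interval of at most $\lceil t\binom nd\rceil$ tasks uses at most $\max\{\rho nt^{1/d},h\}+d$ files. In particular,
\begin{equation}\label{eq:cost}
\pi_N\le\frac{\rho\, n}{N^{1/d}}+d\qquad\text{for all }N\le(n/h)^d.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Deleting the last task of the interval removes at most $d$ files and leaves at most $tn^d/d!$ tasks.
\end{IEEEproof}

\section{Main Results}

Our first order is asymptotically optimal for large $d$, unless $n$ is doubly exponential in $d$.

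\begin{theorem}[Cutout Order]\label{th:cut}
For all $n\ge d\ge2$, some order of $\Adn$ has stretch $(18\,d\ln n)^{2/d}$ above $120\,d^3\ln n$.
\end{theorem}

For fixed $d$ this stretch grows with $n$. An algebraic construction removes the growth.

\begin{theorem}[Stretch Independent of $n$]\label{th:alg}
Let
\[
\kappa\triangleq\frac1{\sqrt2\,\ln2}=1.0201\ldots
\]
\begin{enumerate}
\item[(i)] For every $d\ge2$ there is $C=C(d)$ such that, for all $n$, some order of $\Adn$ has stretch $7$ above $C\ln n$.
\item[(ii)] For every $\varepsilon>0$ and $d\ge d_0(\varepsilon)$ there is $C=C(d,\varepsilon)$ such that, for all $n$, some order of $\Adn$ has stretch $\kappa+\varepsilon$ above $C\ln n$.
\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:stretch}, each of these orders has two properties.

\subsubsection{\textbf{Independence of $N$}} The same order achieves $\delta=1$ and \eqref{eq:cost} for all $N\le(n/h)^d$.

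\subsubsection{\textbf{Unequal Shares}} A worker, or a rack of consecutive workers, that takes any fraction $t\ge(h/n)^d$ of the tasks needs at most $\rho nt^{1/d}+d$ files.

Some loss is unavoidable, and it recurs at every scale.

\begin{theorem}[Converse]\label{th:conv}
Let $J=\lceil\sqrt d\rceil$ and $\Lambda_d=\max\{6/5,\sqrt d/11\}$. For every order of $\Adn$ and every $N\ge1$, there is $N'\in\{N,2N,4N,\dots,2^JN\}$ with
\[
\pi_{N'}\ge\Lambda_d^{1/d}\,\frac{n-d+1}{N'^{1/d}}.
\]
\end{theorem}

The constructions are given in Section~\ref{sec:schemes}. Theorem~\ref{th:conv} is proved in Section~\ref{sec:lb}, and Theorems~\ref{th:cut} and~\ref{th:alg} are proved in Section~\ref{sec:proofs}.

\begin{corollary}\label{cor}
Let $d\to\infty$ with $\ln n\le d^{O(1)}$, and suppose that $2^JN\le(n/(120d^3\ln n))^d$. Then
\[
\min_{\text{orders}}\ \max_{N\le N'\le2^JN}\ \frac{\pi_{N'}}{n/N'^{1/d}}
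=1+\Theta\Big(\frac{\ln d}{d}\Big),
\]
and one order meets the upper bound for all such $N$.
\end{corollary}
\begin{IEEEproof}
Both $(18d\ln n)^{2/d}$ and $\Lambda_d^{1/d}$ equal $1+\Theta(\ln d/d)$. Since $n\ge n/N'^{1/d}\ge d^3$, the additive terms in \eqref{eq:cost} and in Theorem~\ref{th:conv} change the ratio by only $O(d^{-2})$.
\end{IEEEproof}

\section{Achievable Schemes}\label{sec:schemes}

Each scheme builds a sequence of file sets, which the following lemma turns into an order of the tasks.

\begin{lemma}\label{lem:hall}
Let $S_1,\dots,S_L\subseteq[n]$ be such that every task is contained in some $S_t$. Suppose that for each $t$ at least $R$ tasks contained in $S_t$ are marked for $t$, and that no task is marked for more than $Z$ indices. Then some order of $\Adn$ consists of $L$ consecutive segments, where segment $t$ has at least $\lfloor R/Z\rfloor$ tasks and uses only files of $S_t$.
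\end{lemma}
\begin{IEEEproof}
Any $w$ indices have at least $wR/Z$ distinct marked tasks. By Hall's theorem, each index can be given $\lfloor R/Z\rfloor$ of its marked tasks, with no task given twice. Give each remaining task to any $t$ for which $S_t$ contains it, and list the tasks by index.
\end{IEEEproof}

\subsection{Random Cutouts}

We regard $t$ as time. Each file is switched off during random time intervals, whose lengths are tuned so that a window of length $w$ sees a number of files proportional to $w^{1/d}$. This is a discrete form of the random cutouts of Mandelbrot~\cite{Man} and Shepp~\cite{Shepp}.

Assume that $n>120d^3\ln n$, and set
\[
\ell=d\ln n,\quad \lambda_0=48d^2\ell,\quad M=\lfloor(n/\lambda_0)^d\rfloor,\quad \lambda=\frac n{M^{1/d}}.
\]
Then $\ell\ge10$, $2\le M\le e^\ell$ and $\lambda_0\le\lambda\le2^{1/d}\lambda_0$.

\begin{lemma}\label{lem:cut}
There are sets $S_1,\dots,S_L\subseteq[n]$ such that
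\begin{enumerate}
\item[(a)] every task lies in at least one and at most $30\ell^2$ of them;
\item[(b)] each has at least $(1-\frac1{2d})\lambda$ files;
\item[(c)] the union of any $w$ consecutive sets has at most $(1+\frac1{2d})\lambda w^{1/d}$ files.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $Q=\lceil2\ell(1+2\ell)\rceil\le5\ell^2$ and $L=2QM$. Take independent uniform variables $U_{x,s}\in[0,1]$ for $x\in[n]$ and $s\in\mathbb Z$. Put $x\in S_t$ if
\begin{equation}\label{eq:active}
U_{x,\,t-i+1}^{\,d}\le\frac i{i+1}\qquad\text{for }i=1,\dots,M-1.
\end{equation}
The product of the thresholds telescopes, so $\Pr(x\in S_t)=M^{-1/d}$.

Let $w\le M$. The thresholds increase with $i$. Hence, if $x$ lies in one of $S_{t-w+1},\dots,S_t$, then \eqref{eq:active} holds at time $t$ for $w\le i\le M-1$. This event has probability $(w/M)^{1/d}$, and $n(w/M)^{1/d}=\lambda w^{1/d}$. Different files are independent, so each instance of (b), and each instance of (c) with $w\le M$, fails with probability at most $e^{-\lambda/(12d^2)}\le e^{-4\ell}$. There are at most $L(M+1)\le20\ell^2e^{2\ell}\le e^{3\ell}$ instances. For $w>M$, the bound in (c) exceeds $n$.

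For (a), divide $[L]$ into $2Q$ epochs of $M$ consecutive times. Epochs of the same parity depend on disjoint sets of variables. Fix a task $\cT$, and let $X$ count the times $t$ of one epoch with $\cT\subseteq S_t$. Consider times $t_1<\dots<t_p$ in this epoch. The strongest condition that they impose on $U_{x,s}$ comes from the first $t_j\ge s$. Therefore
\[
\Pr(\cT\subseteq S_{t_1}\cap\dots\cap S_{t_p})=\frac1M\prod_{j=2}^p\frac1{t_j-t_{j-1}+1}.
\]
Summing over $t_1$ and the gaps gives
\[
\mathbb EX=1,\qquad \mathbb E\tbinom Xp\le(\ln M)^{p-1}\le\ell^{p-1}\quad(p\ge1).
\]
In particular, $\Pr(X>0)\ge1/\mathbb EX^2\ge1/(1+2\ell)$. So $\cT$ is missed by all $Q$ odd epochs with probability at most $e^{-2\ell}$. The same moments give
\[
\mathbb E\big(1+\tfrac1{2\ell}\big)^X\le1+\sum_{p\ge1}\frac{\ell^{p-1}}{(2\ell)^p}=1+\frac1\ell .
\]
By Markov's inequality and $\ln(1+\frac1{2\ell})\ge\frac1{2.1\ell}$, the $Q$ epochs of one parity contain $\cT$ more than $15\ell^2$ times with probability at most $e^{5\ell-15\ell/2.1}\le e^{-2\ell}$.

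There are at most $e^\ell$ tasks, so the total failure probability is at most $4e^{-\ell}<1$.
\end{IEEEproof}

\subsection{Nested Hyperplanes}\label{sec:hyp}

To avoid a loss that grows with the number of scales, we need a covering that can be refined indefinitely. We use the hyperplane coverings with randomly placed points of~\cite{GKP,GKPS}, but over the rings $\mathbb Z/2^j$, that is, in projective Hjelmslev spaces~\cite{HL}.

Fix $k,r\ge1$. For $1\le j\le k$, let $P_r(j)$ be the set of vectors in $(\mathbb Z/2^j)^{r+1}$ that have an odd coordinate, taken up to multiplication by units. Let $P_r(0)$ consist of a single root. Reduction modulo $2^{j-1}$ makes these sets the levels of a tree $P_r$. By scaling the first odd coordinate to $1$, we see that the root has $2^{r+1}-1$ children and that every other non-leaf vertex has $2^r$.

For $u\in P_r(j)$ let
\[
u^\perp=\{v\in(\mathbb Z/2^k)^{r+1}:\langle v,u\rangle\equiv0\bmod 2^j\},
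\]
which is the whole space when $u$ is the root. This set has density $2^{-j}$, and it shrinks from parent to child.

\begin{lemma}\label{lem:geo}
Any $r$ vectors of $(\mathbb Z/2^k)^{r+1}$ lie in $u^\perp$ for some leaf $u$. If they are linearly independent modulo $2$, this leaf is unique.
\end{lemma}
\begin{IEEEproof}
Lift the vectors to $\mathbb Z^{r+1}$. Some integer vector with coprime coordinates is orthogonal to all of them, and it has an odd coordinate. If the vectors are independent modulo $2$, their matrix has an odd $r\times r$ minor. The solutions modulo $2^k$ are then the multiples of a single vector.
\end{IEEEproof}

Given $F\ge1$ and $0<\eta<1$, assign to each file $x$ a \emph{family} $f(x)\in[F]$ and a vector $v(x)\in(\mathbb Z/2^k)^{d+1}$. For $r\le d$, let $v_r(x)$ consist of the first $r+1$ coordinates of $v(x)$. For a vertex $u$ of $P_r$, put $H_u=\{x:v_r(x)\in u^\perp\}$.

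\begin{lemma}\label{lem:label}
There is $C_0=C_0(d,F,\eta)$ such that, whenever $n2^{-k}\ge C_0\ln n$, the assignment can be chosen so that the following hold for all $r\le d$.
\begin{enumerate}
\item[(a)] For $u\in P_r(j)$, the set $H_u$ contains at most $(1+\eta)n/(F2^j)$ files of each family.
\item[(b)] Let $u$ be a leaf, and let $c\in\mathbb F_2^{r+1}$ be orthogonal to $u$ modulo $2$. Each family has at least $(1-\eta)n/(F2^{k+r})$ files $x\in H_u$ with $v_r(x)\equiv c\bmod2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Choose all families and vectors independently and uniformly. Since a leaf $u$ has an odd coordinate, reduction modulo $2$ maps the group $u^\perp$ onto the $2^r$ vectors $c$ in (b). The counts are thus binomial, with means $n/(F2^j)$ and $n/(F2^{k+r})$. Each mean is at least $C_0\ln n/(F2^d)$. The number of conditions is at most a power of $n$ whose exponent depends only on $d$ and $F$. The Chernoff bounds finish the proof.
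\end{IEEEproof}

We will use the fact that an $r$-dimensional binary space has $\gamma_r2^{r^2}$ ordered bases, where $\gamma_r=\prod_{i=1}^r(1-2^{-i})>1/4$.

\subsection{Extension from One Tree to $K$ Trees}\label{sec:K}

A single tree loses a factor of about $4$. One factor $2$ arises because all its file sets halve at the same level. The other arises because an interval may straddle two unrelated branches. We therefore split the families into $K$ colour classes, each with its own tree, and let the trees advance one at a time. The class sizes are staggered geometrically, an idea that goes back to de Bruijn and Erd\H os~\cite{dBE}. The trees are interleaved by a Gray code, as in~\cite{Fal}.

Fix $K\ge4$. In this subsection, asymptotic notation refers to $d\to\infty$ with $K$ fixed, and it is uniform in $n$ and $k$. Write $d=r_1+\dots+r_K$ with the $r_g$ as equal as possible, and set
\[
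F_g=\lceil d^2\,2^{-(g-1)/K}\rceil,\quad F=\sum_{g=1}^KF_g,\quad s=\lfloor K\sqrt{2d}\rfloor .
\]
Let $\kappa_K\ge1$ be the ratio of the arithmetic mean to the geometric mean of $1,2^{-1/K},\dots,2^{-(K-1)/K}$. As $K\to\infty$, these means tend to $1/(2\ln2)$ and $1/\sqrt2$, so $\kappa_K\to\kappa$. Also,
\begin{equation}\label{eq:gm}
\prod_{g=1}^K\Big(\frac{KF_g}{F}\Big)^{1/K}=\frac{1+O(d^{-2})}{\kappa_K}.
\end{equation}
Because $F_g\ge d^2/2$, we have $(F_g)_b=\Theta(F_g^b)$ and $(F)_b=\Theta(F^b)$ for $b\le d$.

\subsubsection{Frames}
A \emph{colouring} is a map $\chi:[F]\to[K]$ with $|\chi^{-1}(g)|=F_g$ for all $g$. It \emph{balances} a set of $d$ families if, for every $g$, exactly $r_g$ of them have colour $g$. A \emph{frame} is a pair $(\chi,Y)$, where $Y$ is a set of $s$ families that may serve as any colour. The frame \emph{fits} a task $\cT$ if $\cT$ splits into parts $\cT_g$ of size $r_g$ with $f(\cT_g)\subseteq\chi^{-1}(g)\cup Y$.

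\begin{lemma}\label{lem:frames}
There is a list of frames, depending only on $d$ and $K$, such that
\begin{enumerate}
\item[(a)] every task is fitted by some frame;
\item[(b)] the colourings of adjacent frames are equal, or differ by swapping the colours of two families;
\item[(c)] each set of $d$ families is balanced by the colourings of at most $Z=e^{o(d)}$ entries of the list.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
We use the fact that the largest multinomial coefficient with $K$ parts and total $m\le d$ lies between $K^m/(d+1)^K$ and $K^m$. Together with \eqref{eq:gm}, it shows that a uniform colouring balances a given set of $d$ families with probability
\begin{equation}\label{eq:mu}
\mu=\frac{d!}{\prod_g r_g!}\cdot\frac{\prod_g(F_g)_{r_g}}{(F)_d}=\kappa_K^{-d}e^{o(d)}.
\end{equation}

A task $\cT$ may have several files in one family. Sort the families that meet $\cT$ into classes, according to the number $c$ of files of $\cT$ that they contain. The distinct values of $c$ sum to at most $d$, so there are at most $\sqrt{2d}$ classes. Set aside fewer than $K$ families from each class, so that class $c$ retains $Kb_c$ families for an integer $b_c$. At most $s$ families are set aside.

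Call $\chi$ \emph{good} for $\cT$ if, for each $c$, every colour is given to exactly $b_c$ retained families of class $c$. All colours then receive the same number of files of $\cT$ from retained families, and this number is at most $\lfloor d/K\rfloor$. Hence $(\chi,Y)$ fits $\cT$ whenever $Y$ contains the families set aside. With $b=\sum_cb_c\le d/K$, a uniform colouring is good with probability
\[
\prod_c\frac{(Kb_c)!}{(b_c!)^K}\cdot\frac{\prod_g(F_g)_b}{(F)_{Kb}}
\ge\frac{\Omega(1)\,\kappa_K^{-Kb}}{(d+1)^{K\sqrt{2d}}}\ge p_0,
\]
where $p_0=\kappa_K^{-d}e^{-o(d)}$ does not depend on $\cT$.

Let $B=\lceil2d\ln F/p_0\rceil$, and draw independent uniform colourings $\chi_1,\dots,\chi_{B+1}$. Goodness depends only on the multiset of families of $\cT$, for which there are at most $F^d$ choices. So, with probability at least $1-F^{-d}$, every task has a good colouring among $\chi_1,\dots,\chi_B$.

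For each $i\le B$, join $\chi_i$ to $\chi_{i+1}$ by a uniformly random shortest sequence of swaps. At most $F-1$ swaps are needed. Repeat the last colouring so that each path has exactly $F$ entries. The construction is invariant under permutations of $[F]$, so every entry is a uniform colouring. For a fixed position along the path and a fixed parity of $i$, the entries are independent. Put
\[
y=6B\mu+3d\log_2F=e^{o(d)}.
\]
A given set of $d$ families is balanced by $y$ or more of these entries with probability at most $F^{-3d}$. Take a union bound over the at most $F^d$ sets and the $2F$ choices of position and parity. With positive probability, every task has a good colouring, and no set is balanced more than $2Fy$ times in total.

Concatenate the paths. Replace each entry $\chi$ by all the $\binom Fs=e^{o(d)}$ frames $(\chi,Y)$, in any order.
\end{IEEEproof}

\subsubsection{File Sets}
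Apply Lemma~\ref{lem:label} with this $F$ and with $\eta=1/d$. An \emph{index} consists of an entry $(\chi,Y)$ of the list together with a leaf $u_g$ of $P_{r_g}$ for each $g$. Its file set is
\begin{equation}\label{eq:fileset}
\bigcup_{g=1}^K\big\{x\in H_{u_g}:f(x)\in\chi^{-1}(g)\cup Y\big\}.
\end{equation}
By Lemmas~\ref{lem:frames}(a) and~\ref{lem:geo}, every task is contained in one of these sets.

Mark a task for this index if its files come from $d$ distinct families that $\chi$ balances, and if, for each $g$, its $r_g$ files of colour $g$ lie in $H_{u_g}$ and have vectors $v_{r_g}(x)$ that are independent modulo $2$. By Lemma~\ref{lem:geo}, a task is marked at most once for each entry of the list. It is therefore marked at most $Z$ times.

To form a marked task we may choose, for each $g$, a set of $r_g$ families of colour $g$, then an ordered basis of the binary space orthogonal to $u_g$, and then one file from each family with the corresponding residue. By Lemma~\ref{lem:label}(b), each index has at least
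\[
R=4^{-K}\prod_{g}\binom{F_g}{r_g}\cdot\Big(\frac{(1-\eta)n}{F2^k}\Big)^d
\]
marked tasks. Enlarge $C_0$, in terms of $d$ and $K$ only, so that $R\ge Z$. Since $d!\prod_g\binom{F_g}{r_g}=\mu\,(F)_d$, equation \eqref{eq:mu} shows that $a=\lfloor R/Z\rfloor$ satisfies
\begin{equation}\label{eq:a}
\beta(a)\ge(1-o(1))\,\frac{n2^{-k}}{\kappa_K}.
\end{equation}

\subsubsection{Ordering the Indices}
Number the children of each vertex in each tree, and write an index as a word. Its initial symbol is the position of its frame in the list. This is followed by $k$ rounds of $K$ digits, where digit $g$ of round $j$ selects the level-$j$ vertex on the path to $u_g$. A prefix has \emph{depth} $i$ if it contains $i$ digits.

List the prefixes of depth $0$ in the order of Lemma~\ref{lem:frames}. To pass from depth $i$ to depth $i+1$, replace the prefixes by their extensions, taking the new digit alternately in increasing and in decreasing order. By induction, two adjacent prefixes of the same depth either have the same frame and differ in one digit, or have adjacent frames and the same digits.

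Apply Lemma~\ref{lem:hall} to the indices in this order. The tasks given to the extensions of a prefix of depth $i$ form an interval, which we call a \emph{block} of depth $i$.

\begin{lemma}\label{lem:blocks}
Let $0\le i\le kK$. Every block $\bI$ of depth $i$ satisfies
\[
\beta(|\bI|)\ge(1-o(1))\,n2^{-i/K}/\kappa_K .
\]
One such block, or two adjacent ones together, use at most $(1+2/K+o(1))\,n2^{-i/K}$ files.
\end{lemma}
\begin{IEEEproof}
Write $i=jK+q$ with $0\le q<K$. The prefix fixes a vertex of tree $g$ at level $j_g$, where $j_g=j+1$ for $g\le q$ and $j_g=j$ otherwise. The number of its extensions is at least
\[
2^{\sum_gr_g(k-j_g)}\ge2^{d(k-i/K)-K}.
\]
Each extension receives at least $a$ tasks, so \eqref{eq:a} gives the first claim.

The block uses only files of the set \eqref{eq:fileset}, with each $u_g$ replaced by the vertex fixed by the prefix. By Lemma~\ref{lem:label}(a) and $s=o(F_g)$, term $g$ of that union has at most
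\[
(1+o(1))\,\frac{nd^2}{F}\,2^{-(g-1+Kj_g)/K}
\]
files. The numbers $g-1+Kj_g$ are $i,i+1,\dots,i+K-1$ in some order. The bounds therefore sum to $(1+o(1))n2^{-i/K}$. Since $F\ge Kd^2/2$, each of them is at most $(2/K+o(1))n2^{-i/K}$.

If two adjacent prefixes differ in a digit, only one term of the union changes. If they differ in the frame, the tree vertices are unchanged, and term $g$ involves at most $F_g+2s+1=(1+o(1))F_g$ families over both blocks. The second claim follows in both cases.
\end{IEEEproof}

\section{A Lower Bound on $\pi_N$}\label{sec:lb}

We prove Theorem~\ref{th:conv}. When $N$ doubles, every slice splits in two, so the file sets form a nested binary tree. We show that few tasks can lie in all the sets along a branch. The reason is the one behind Kolmogorov's estimate for the survival of a critical branching process.

Let $D=\max_{0\le j\le J}2^{j/d}\pi_{2^jN}$. Choose a slice for $N$ workers with at least $\binom nd/N$ tasks. The slices inside it for $2^jN$ workers, $0\le j\le J$, are the nodes of a binary tree of depth $J$.

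Represent file $x$ by the real interval $[x,x+1)$. Working down from the root, choose for each node $v$ of depth $j$ a set $\Omega_v\subset\mathbb R$ of measure exactly $D2^{-j/d}$, which contains the files of its slice and lies inside the set of its parent. The definition of $D$ makes this possible. Let $\Omega$ be the set at the root.

Say that a finite set of points of $\Omega$ \emph{survives} if it lies in $\Omega_v$ for some leaf $v$. Let $P$ be the probability that $d$ independent uniform points of $\Omega$ survive. Each task of the chosen slice contributes $d!$ unit cubes of surviving $d$-tuples, and all these cubes are disjoint. Hence
\[
PD^d\ge\frac{d!\binom nd}{N}\ge\frac{(n-d+1)^d}{N}.
\]
It remains to show that $P\le1/\Lambda_d$.

\emph{The bound $P\le5/6$:} Put $\sigma=2^{-1/d}$. The two sets of depth $1$ have relative measure $\sigma$, and their intersection has relative measure at least $2\sigma-1$. Thus $P\le1-(2\sigma-1)^d$. The inequality $2\sigma-1\ge\sigma^{\log_26}$ holds at $\sigma=2^{-1/2}$ and at $\sigma=1$, and by convexity it holds between them. So $(2\sigma-1)^d\ge1/6$.

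\emph{The bound $P\le11/\sqrt d$:} Take a uniform Poisson process on $\Omega$ with $d$ points on average. It has at most $d$ points with probability at least $1/2$, and deleting points preserves survival. It therefore survives with probability at least $P/2$.

Call a node $v$ of depth $j\ge1$ \emph{open} if the process has no point in $\Omega_{\mathrm{parent}(v)}\setminus\Omega_v$. This has probability
\[
p_j=\exp\big(-d\,(2^{-(j-1)/d}-2^{-j/d})\big).
\]
Let $E_v$ be the event that, on some path from $v$ down to a leaf, all nodes after $v$ are open. Survival is this event at the root.

The event $E_v$ depends only on the points in $\Omega_v$, so it is independent of whether $v$ is open. For the two children $w$ of a node, the events ``$w$ is open and $E_w$ holds'' are both preserved by deleting points. By the Harris inequality for Poisson processes~\cite[Ch.~20]{LP}, two such events are nonnegatively correlated. By induction, $\Pr(E_v)\le y_j$ at depth $j$, where $y_J=1$ and
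\[
y_j=1-(1-p_{j+1}y_{j+1})^2 .
\]
With $z=2p_{j+1}y_{j+1}$ we have $y_j=z(1-z/4)$, and hence $1/y_j\ge1/z+1/4$. Iterating this gives
\[
\frac1{y_0}\ge\frac14\sum_{j=0}^{J-1}\ \prod_{i=1}^j\frac1{2p_i}.
\]
For $j\le J-1<\sqrt d$, the inequality $1-e^{-t}\ge t-t^2/2$ yields
\[
\prod_{i=1}^j2p_i=2^je^{-d(1-2^{-j/d})}\le e^{(j\ln2)^2/(2d)}<1.3 .
\]
Therefore $P\le2y_0\le10.4/\sqrt d$, which completes the proof of Theorem~\ref{th:conv}.

\section{Proofs of Theorems \ref{th:cut} and \ref{th:alg}}\label{sec:proofs}

\begin{IEEEproof}[Proof of Theorem~\ref{th:cut}]
If $n\le120d^3\ln n$, any order will do. Otherwise take the sets of Lemma~\ref{lem:cut}, and mark for $t$ every task contained in $S_t$. Since $d/\lambda\le1/(480d)$, Bernoulli's inequality shows that each index has at least
\[
\frac{((1-\frac1{2d})\lambda-d)^d}{d!}\ge\frac{0.49\,\lambda^d}{d!}\triangleq R
\]
marked tasks. Let $Z=30\ell^2$. We have $\lambda^d/d!\ge(\lambda/d)^d\ge(96\ell)^2$, so $R/Z\ge150$. Lemma~\ref{lem:hall} then gives an order whose segments each have at least
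\[
a=\lfloor R/Z\rfloor\ge\frac{\lambda^d}{62\,\ell^2\,d!}
\]
tasks. An interval $\bI$ with $|\bI|\ge a$ meets at most $|\bI|/a+2\le3|\bI|/a$ segments. By Lemma~\ref{lem:cut}(c),
\[
|\alpha(\bI)|^d\le e^{1/2}\lambda^d\,\frac{3|\bI|}{a}\le(18\ell)^2\,d!\,|\bI| .
\]
A shorter interval meets at most two segments. It uses at most $\frac54\,2^{1/d}\lambda\le\frac52\lambda_0=120d^3\ln n$ files.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{th:alg}]
Both parts use the following observation. Let $c>0$, $c'\ge1$ and $0<\theta<1$. Suppose that, for each $0\le i\le i^*$, an order is divided into consecutive blocks whose sizes $m$ satisfy $\beta(m)\ge cn\theta^i$. Suppose also that one block, or two adjacent blocks, use at most $c'n\theta^i$ files. Then the order has
\begin{equation}\label{eq:obs}
\text{stretch }\ \frac{c'}{c\,\theta}\ \text{ above }\ c'n\theta^{i^*}.
\end{equation}
Indeed, if $\beta(|\bI|)>cn$, then $|\alpha(\bI)|\le n<\beta(|\bI|)/c$. Otherwise take the largest $i\le i^*$ with $\beta(|\bI|)\le cn\theta^i$. The interval is no longer than any block of this depth, so it meets at most two of them and uses at most $c'n\theta^i$ files. Either $i=i^*$ or $\beta(|\bI|)>cn\theta^{i+1}$, which proves \eqref{eq:obs}.

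In each part, let $k$ be the largest integer with $n2^{-k}\ge C_0\ln n$, so that $n2^{-k}<2C_0\ln n$. If $k<1$, then $n<2C_0\ln n$ and the claim is trivial.

(i) Apply Lemma~\ref{lem:label} with $F=1$ and $\eta=1/40$. List the leaves $u$ of $P_d$ in depth-first order, with file sets $H_u$. Mark for $u$ the tasks in $H_u$ whose vectors are independent modulo $2$. By Lemma~\ref{lem:geo}, we may apply Lemma~\ref{lem:hall} with $Z=1$. By Lemma~\ref{lem:label}(b), each leaf then receives at least $\gamma_d((1-\eta)n2^{-k})^d/d!$ tasks.

A vertex of level $j$ has at least $2^{d(k-j)}$ leaves below it, and their tasks use at most $(1+\eta)n2^{-j}$ files. So \eqref{eq:obs} applies with
\[
\theta=\tfrac12,\quad i^*=k,\quad c=(1-\eta)\gamma_d^{1/d},\quad c'=2(1+\eta).
\]
We have $\gamma_2^{-1/2}=\sqrt{8/3}$, and $\gamma_d^{-1/d}\le4^{1/3}<\sqrt{8/3}$ for $d\ge3$. The stretch is thus at most $4\cdot\frac{41}{39}\sqrt{8/3}<7$, above $5C_0\ln n$.

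(ii) Use the order of Section~\ref{sec:K}. By Lemma~\ref{lem:blocks}, \eqref{eq:obs} applies with $\theta=2^{-1/K}$ and $i^*=kK$. For large $d$, it gives stretch
\[
(1+o(1))\,\big(1+\tfrac2K\big)\,2^{1/K}\kappa_K
\]
above $4C_0\ln n$, where the $o(1)$ term does not depend on $n$. Choose $K$ so that $(1+2/K)2^{1/K}\kappa_K<\kappa+\varepsilon/2$, and then take $d$ large.
\end{IEEEproof}

\section{Comparison with Designs Tailored to $N$}\label{sec:compare}

In the range $N\le(0.9\sqrt{n/d})^d$ treated in~\cite{MNE}, we have $n/N^{1/d}\ge\sqrt{nd}\ge d$. Once $n$ is large in terms of $d$, Theorem~\ref{th:alg}(i) covers this whole range with one order. It gives $\pi\le7n/N^{1/d}+d$ and $\delta=1$, where the IC design guarantees $\pi\le4e\,n/N^{1/d}$ and $\delta\le4$. The IC design has the advantage of being explicit, whereas our orders rely on random choices and on a matching.

For large $d$, the gain comes from giving up boxes. The core of an IC group takes one file from each of $d$ disjoint families, and so does an off-diagonal grid cell of a space-filling curve. By the inequality of arithmetic and geometric means, such a box with $m$ tasks uses at least $d\,m^{1/d}=(e-o(1))\beta(m)$ files. In Theorem~\ref{th:alg}(ii) the corresponding factor is below $1.021$, for all intervals above the threshold.

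For fixed $d$, tailoring the design to $N$ keeps a real advantage. For a prime $q$, the $(q^{d+1}-q)/(q-1)$ hyperplanes of $\mathbb F_q^d$ cover all $d$-sets of points, and each contains a fraction $1/q$ of the points~\cite[Thm.~2]{GKPS}. Spread the files evenly over the points. As the ratio of consecutive primes tends to $1$, this gives $\pi^\star=(1+o(1))n/N^{1/d}$ when $n\to\infty$ and then $N\to\infty$. By Theorem~\ref{th:conv}, no single order can match this. For $d=2$, every order is at least $9\%$ worse than $\pi^\star$ for one of $N$, $2N$ and $4N$ workers, when $N$ is large and $n$ is large in terms of $N$.

\section{Conclusion}

One list of the tasks, cut into equal pieces, serves all $N\le(n/(C\ln n))^d$ with perfect balance. Up to $d$ additional files, its communication cost is within a factor $7$ of the packing bound for every $d$, and within a factor $1.021$ for large $d$. When $d\to\infty$ and $\ln n\le d^{O(1)}$, the optimal factor is $1+\Theta(\ln d/d)$. We have not determined the best factor for any fixed $d$, and we made no attempt to optimize the constant $7$. We also do not know whether $\kappa$ can be replaced by $1$ in Theorem~\ref{th:alg}(ii). By Theorem~\ref{th:cut}, an obstruction would need a number of files that is doubly exponential in $d$.

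\end{document}
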